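\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}\numberwithin{theorem}{section}
\numberwithin{lemma}{section}\numberwithin{proposition}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\noindent{\bf\Large Empirical Distribution of Scaled Eigenvalues for Long Products of Ratios of Non-Gaussian Random Matrices}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
We study the product of $m_n$ independent ratios $A^{-1}B$ of $n\times n$ matrices with i.i.d.\ entries, each matrix being conditioned to be invertible. The entries have mean zero, variance one and a finite moment of some order $p>2$, and need not have a density. We assume either that $\log m_n=o(n)$, or a weak moment bound on the logarithm of the determinant; the latter holds for lattice laws and bounded densities, and then $m_n$ is unrestricted. If the law of the entries is not carried by a line, the arguments of the eigenvalues and the $m_n$-th roots of their moduli have, with probability one, the joint limit that Chang and Qi (2017) found for complex Gaussian entries. For real entries the law of the moduli is the same, and so is the joint law if $m_n=o(n)$. This last restriction is necessary for real Gaussian entries.}

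\section{Introduction}

Products of random matrices describe the repeated action of a random linear map. They arise as transfer matrices of disordered media, in stability problems for dynamical systems, and in the analysis of deep neural networks. Akemann and Ipsen (2015) survey the exactly solvable models. In applications the entries are seldom Gaussian, and the number of factors may be much larger than the dimension.

Let $A_1,B_1,A_2,B_2,\ldots$ be independent $n\times n$ random matrices, and put
\begin{equation}\label{prod}
X_i=A_i^{-1}B_i,\qquad X^{(m)}=X_1X_2\cdots X_m .
\end{equation}
For i.i.d.\ standard complex normal entries, $X_i$ belongs to the spherical ensemble (Krishnapur, 2009). Bordenave (2011) showed that the limiting spectral distribution of one ratio does not depend on the law of the entries. For fixed $m$, G\"otze, K\"osters and Tikhomirov (2015) found the limit for $X^{(m)}$, in probability, under a Lindeberg condition, and Zeng (2016) proved almost sure convergence in the Gaussian case. Chang and Qi (2017) allowed $m=m_n$ to be any sequence. For complex Gaussian entries they proved that the eigenvalues, with their moduli raised to the power $1/m_n$, obey the spherical law. Their proof uses the determinantal structure of the eigenvalues, as do the related results of Jiang and Qi (2019), Qi and Zhao (2021), and Chang, Jiang and Qi (2025).

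For non-Gaussian entries, Chafa\"{\i}, Garc\'{\i}a-Zelada and Xu (2026) and Vianna (2026) obtain fine results on a single ratio. Hanin and Jiang (2025) prove universality for the singular values of long products. Han (2026) proves the circular law for periodic block band matrices with very many blocks, a model close to the usual linearization of a product. The eigenvalues of that linearization are all the $m$-th roots of the eigenvalues of the product. When $m\to\infty$ their arguments are equidistributed automatically, so a global law for the linearization says nothing about the arguments that we study here. These arguments are in fact delicate. For real Ginibre factors, a positive fraction of the eigenvalues is real once $m$ is proportional to $n$ (Akemann and Byun, 2022).

In this paper we extend the theorem of Chang and Qi to entries with a finite moment of order $p>2$, discrete laws included, under the mild condition \eqref{cond} below. The limit is unchanged if the entries are not confined to a line. For real entries it is unchanged if $m_n=o(n)$, and the real Gaussian case shows that this range cannot be enlarged.

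The proof conditions on all factors but one. The eigenvalues are then the points at which a holomorphic family of $n$-dimensional subspaces of $\C^{2n}$ meets the kernel of $[A\ B]$. We impose the rows of $[A\ B]$ one at a time and follow the curvature of the family, which begins as an explicit rotation invariant measure and ends as the eigenvalue counting measure. No quantitative bound on the least singular value of a non-Gaussian square matrix is needed. Several ingredients have precedents. Zeros of random sections are compared with a curvature form in Shiffman and Zelditch (1999). Distances from rows to subspaces, and reduction to a small nearly Gaussian matrix, are central in Tao and Vu (2010a, 2010b). The study of products through volumes of frames goes back to Newman (1986).

\section{Main Results}

Let $\xi$ be a complex random variable such that
\begin{equation}\label{mom}
\E\xi=0,\qquad \E|\xi|^2=1,\qquad \E|\xi|^p<\infty\ \mbox{ for some }p>2 .
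\end{equation}
Put $\tau=\E\xi^2$. We have $|\tau|=1$ exactly when $\xi$ takes its values in a line. Each matrix $A_i$, $B_i$ in \eqref{prod} has the law of a matrix of i.i.d.\ copies of $\xi$, conditioned to be invertible. The conditioning has no effect if $\xi$ has no atoms. With $\log^-x=\max(0,-\log x)$, we assume that
\begin{equation}\label{cond}
\log\big(1+\min\{m_n,d_n\}\big)=o(n),\qquad\mbox{where } d_n=\E\big(\log^-|\det A_1|\big)^2 .
\end{equation}
Let $z_1,\ldots,z_n$ be the eigenvalues of $X^{(m_n)}$, with arguments $\theta_j\in[0,2\pi)$, and define
\[
\mu_n=\frac1n\sum_{j=1}^n\delta_{(\theta_j,\,|z_j|^{1/m_n})},\qquad
\nu_n=\frac1n\sum_{j=1}^n\delta_{|z_j|^{1/m_n}} .
\]
Let $\nu$ be the law on $(0,\infty)$ with density $2r/(1+r^2)^2$, and let $\mu=\mathrm{Unif}[0,2\pi)\otimes\nu$. The matrices for different $n$ may be coupled in any way.

\begin{theorem}\label{thm1}
Assume \eqref{mom} and \eqref{cond}. Then the following hold with probability one.

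\noindent{\rm(i)} $\nu_n$ converges weakly to $\nu$.

\noindent{\rm(ii)} If $|\tau|<1$, then $\mu_n$ converges weakly to $\mu$.

\noindent{\rm(iii)} If $|\tau|=1$ and $m_n/n\to0$, then $\mu_n$ converges weakly to $\mu$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $\xi$ be a real standard normal variable. For every $\alpha>0$ there is $c>0$ such that $X^{(m)}$ has on average at least $cn$ real eigenvalues whenever $n\ge3$ and $m\ge\alpha n$. Consequently, for this law, $\mu_n$ converges weakly to $\mu$ in probability if and only if $m_n/n\to0$.
\end{theorem}

\noindent{\bf Remark 1.} Condition \eqref{cond} holds for every $\xi$ if $\log m_n=o(n)$. It holds for \emph{every} sequence $m_n$ in the following two cases, where $d_n=O(n^2)$. The first is that $\xi$ takes values in a lattice $a\mathbb Z[i]$, for then $|\det A_1|\ge|a|^n$. The second is that $\sup_z\E(\log^-|\xi-z|)^2<\infty$, as happens when the real part of $\xi$ has a bounded density. Indeed, $\det A_1$ is a product of $n$ pivots, each of the form $\xi-z$ with $z$ independent of $\xi$. Thus part (ii) contains the theorem of Chang and Qi (2017). It also covers, for instance, entries uniform on $\{\pm1,\pm i\}$ with arbitrary $m_n$.

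\smallskip
\noindent{\bf Remark 2.} One random factor is enough for the arguments. If \eqref{mom} holds and $|\tau|<1$, then for any deterministic invertible matrices $Q_n$, however badly conditioned, the empirical law of the arguments of the eigenvalues of $X_1Q_n$ converges in probability to the uniform law. This follows from Proposition~\ref{prop} and \eqref{H} with test functions of $\theta$ alone.

\smallskip
\noindent{\bf Remark 3.} We do not treat $p=2$, which G\"otze, K\"osters and Tikhomirov (2015) allow for fixed $m$. We do not know whether \eqref{cond} can be dropped; it is used only in Lemma~\ref{radial}. The necessity of $m_n=o(n)$ is proved only for real Gaussian entries.

\section{Proofs}

We may assume $p\le3$. If $|\tau|=1$ we may assume that $\xi$ is real, because a scalar cancels in $A^{-1}B$. We call this the real case, and $|\tau|<1$ the complex case. Positive constants $C,c$ may change from line to line. They depend only on the law of $\xi$ and on fixed parameters, and $n$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We use the inequalities of Hoeffding, Bernstein and Rosenthal, and the following known facts.

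\smallskip
\noindent{\bf Result 1.} A matrix of i.i.d.\ copies of $\xi$ is invertible with probability tending to one (Tao and Vu, 2008, Theorem 2.1). So conditioning one matrix on invertibility at most doubles probabilities.

\noindent{\bf Result 2.} If $F$ is a convex $1$-Lipschitz function of independent complex variables bounded by $K$, then $P(|F-\mathrm{Med}\,F|>t)\le4e^{-ct^2/K^2}$ (Talagrand, 1995). If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2/2}$.

\noindent{\bf Result 3.} Let $a_i\in[0,\epsilon]$ be adapted variables whose conditional means $\hat a_i$, given the past, satisfy $\sum\hat a_i\le v$. Then $P(\max_k|\sum_{i\le k}(a_i-\hat a_i)|>t)\le2e^{-t^2/(2\epsilon(v+t))}$ (Freedman, 1975).

\noindent{\bf Result 4.} Let $I$ be a compact subset of a planar domain. There is $C$ such that every subharmonic $v\le0$ on the domain satisfies $\|v\|_{L^2(I)}\le C|\sup_Iv|$. This follows by scaling from the compactness theorems 3.2.12 and 3.2.13 in H\"ormander (1994).

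\subsection{Singular values of the product}

The first lemma is a variant of Proposition 5.1 in Tao and Vu (2010a).

\begin{lemma}\label{dist}
Let $x$ have independent coordinates with variance one and $\E|x_j|^p\le K$. Let $\Pi$ be an orthogonal projection of rank $k\ge1$, and let $0<\epsilon<1$. Then $P(\|\Pi x\|^2\le(1-\epsilon)k)\le Ce^{-ck}$. If $\E x=0$, then also $P(\|\Pi x\|^2\ge1/2)\ge c$.
\end{lemma}

\begin{proof}
Choose $K'$ so that $P(|x_j|>K')\le\epsilon/8$ and the variance of $x_j$ given $|x_j|\le K'$ is at least $1-\epsilon/4$. Let $J=\{j:|x_j|>K'\}$. Since $\sum\Pi_{jj}^2\le k$, Hoeffding's inequality gives $\sum_{j\in J}\Pi_{jj}\le\epsilon k/4$ outside an event of probability $e^{-ck}$. Given such a set $J$ and the coordinates in it, $\E\|\Pi x\|^2\ge(1-\epsilon/2)k$, and Result 2 applies to $\|\Pi x\|$. For the second claim take a unit vector $v$ in the range of $\Pi$. Then $\E|v^*x|^2=1$ and $\E|v^*x|^p\le C$, so the Paley--Zygmund inequality applies.
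\end{proof}

\begin{lemma}\label{vol}
Let $M$ be an $n\times n$ matrix of i.i.d.\ copies of $\xi$ or of $\bar\xi$. Let $V$ be an $n\times l$ isometry, and put $R=\frac{(n-l)!}{n!}\det(V^*M^*MV)$. Then $\E R=1$. For fixed $\alpha,\epsilon>0$ and $l\le(1-\alpha)n$, we have $P(R\le e^{-\epsilon n})\le Ce^{-cn}$.
\end{lemma}

\begin{proof}
The rows of $MV$ are independent and isotropic, so the Cauchy--Binet formula gives $\E R=1$. Take $h=\lfloor\gamma n\rfloor$, with $\gamma\in(0,\alpha)$ so small that $\binom nh\le e^{\epsilon n/3}$. Append $n-h-l$ independent columns of i.i.d.\ copies of the same variable to $MV$, to form an $n\times(n-h)$ matrix $Z$. Computing the successive distances of the new columns gives $\E(\det Z^*Z\mid M)=R\,n!/h!$.

Now scan the rows of $Z$. When the rows accepted so far span a subspace of codimension $k\ge1$, accept the next row if its squared distance from that subspace is at least $a_k$. Here $a_k=e^{-\epsilon/3}k$ for $k\ge k_0$, $a_k=1/2$ for $k<k_0$, and $k_0$ is a large constant. Each such squared distance has the form $\|\Pi x\|^2$ of Lemma~\ref{dist}. So the rejection probabilities are bounded by numbers $q_k\le1-c$ with $\sum q_k\le C$. The total number of rejections is dominated by a sum of independent geometric variables, whose exponential moment $\prod_k(1-q_k)/(1-q_ke^\lambda)$ is bounded for small $\lambda>0$.

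Hence, with probability $1-Ce^{-cn}$, at most $h$ rows are rejected, and then $\det Z^*Z\ge ce^{-\epsilon n/3}(n-h)!$ by Cauchy--Binet. On the other hand, if $R\le e^{-\epsilon n}$, then $\det Z^*Z\le2e^{-2\epsilon n/3}(n-h)!$ with conditional probability at least $1/2$. The claim follows.
\end{proof}

\begin{lemma}\label{radial}
Assume \eqref{cond}, write $m=m_n$, and let $\sigma_1,\ldots,\sigma_n$ be the singular values of $Q=X_2\cdots X_m$, with $Q=I$ if $m=1$. For all $t\in\R$ and $\epsilon>0$,
\[
\sum_nP\Big(\Big|\frac1n\sum_{j=1}^n\frac{\sigma_j^2}{e^{2mt}+\sigma_j^2}-\frac1{1+e^{2t}}\Big|>\epsilon\Big)<\infty .
\]
\end{lemma}

\begin{proof}
For $I\subset\{1,\ldots,n\}$ let $G_I=\det((Q^*Q)_{I,I})\prod_{i=2}^m(|\det A_i|^2/n!)$, and set
\[
\Psi_n(t)=\frac1{nm}\log\sum_Ie^{-2mt|I|}G_I .
\]
Up to a term independent of $t$, this is the convex function $\frac1{nm}\sum_j\log(1+e^{-2mt}\sigma_j^2)$. The average in the lemma is $-\Psi_n'(t)/2$. By convexity it suffices to show that, for each $t$, any fixed deviation of $\Psi_n(t)$ from $\log(1+e^{-2t})$ has summable probability.

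Let $|I|=k$, and apply $B_m,A_m^{-1},\ldots,B_2,A_2^{-1}$ in turn to the coordinate subspace indexed by $I$. Suppose that the current subspace is the range of an isometry $V$, and let $[V\ V_\perp]$ be unitary. Then $B_i$ multiplies squared volumes by $\det(V^*B_i^*B_iV)$. By Jacobi's identity, $A_i^{-1}$ multiplies them by $|\det A_i|^{-2}\det(V_\perp^*A_iA_i^*V_\perp)$. Therefore
\[
G_I=\binom nk^{m-1}\prod_{j=1}^{2m-2}R_j .
\]
Given the earlier matrices, each $R_j$ is a variable as in Lemma~\ref{vol}, with $l=k$ or $l=n-k$ and with $M$ conditioned to be invertible. In particular
\[
\E e^{nm\Psi_n(t)}\le4^m\sum_k\Big(\binom nke^{-2tk}\Big)^m\le4^m(1+e^{-2t})^{nm},
\]
and Markov's inequality gives the upper bound.

For the lower bound choose $k$ to maximize $\binom nke^{-2tk}$. The maximum is at least $(1+e^{-2t})^n/(n+1)$, and $k/n\to1/(1+e^{2t})\in(0,1)$. We claim that for $|I|=k$,
\begin{equation}\label{low}
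P\Big(\sum_j\log R_j<-3\epsilon nm\Big)\le n^{-2}.
\end{equation}
If $m\le d_n$, then $m=e^{o(n)}$, and \eqref{low} follows from Lemma~\ref{vol} by a union bound. Otherwise $d_n=e^{o(n)}$. The inequality $\det(V^*M^*MV)\ge|\det M|^2\|M\|^{-2(n-l)}$ then gives $\E(\log^-R_j)^2\le Cd_n+n^C=e^{o(n)}$. By Lemma~\ref{vol} and the Cauchy--Schwarz inequality, $\E(\log^-R_j;\,R_j\le e^{-\epsilon n})\le e^{-cn}$. Markov's inequality again yields \eqref{low}.

Thus, with probability at least $1-2n^{-2}$, at least half of the sets $I$ of size $k$ avoid the event in \eqref{low}. In that case $e^{nm\Psi_n(t)}\ge\frac12(\binom nke^{-2tk})^me^{-3\epsilon nm}$, which is the lower bound.
\end{proof}

\subsection{One random factor}

In this subsection and the next two, $A$ and $B$ are independent matrices of i.i.d.\ copies of $\xi$, \emph{without} conditioning. The matrix $Q$ is deterministic and invertible, with singular values $\sigma_j$, and all estimates are uniform in $Q$.

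We work on the cylinder $\mathcal C=\C/2\pi i\mathbb Z$ with coordinate $\zeta=s+i\theta$. Integrals with no indicated measure are taken with respect to area. Let $\rho=\rho_Q$ be the probability measure on $\mathcal C$ with density $g_n/(\pi n)$, where
\begin{equation}\label{gn}
g_n(s)=\sum_{j=1}^n\frac{e^{2s}\sigma_j^2}{(e^{2s}+\sigma_j^2)^2},\qquad\mbox{so that}\qquad
\rho\{s>u\}=\frac1n\sum_{j=1}^n\frac{\sigma_j^2}{e^{2u}+\sigma_j^2}.
\end{equation}
Note that $|(\log g_n)'|\le2$.

Put $\delta=(p-2)/20$ and $b=n^{1/2-\delta}$. Call a row of $[A\ B]$ \emph{heavy} if one of its entries exceeds $b$ in modulus, and \emph{light} otherwise. A row is heavy with probability at most $Cnb^{-p}\le Cn^{-7\delta}$. Let $r$ be the number of heavy rows and $H$ the sum of their squared norms. Then
\begin{equation}\label{H}
r\le n^{1-\delta}\ \mbox{ w.o.p.},\qquad \E H\le Cn^{2-7\delta}.
\end{equation}
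Given the heavy rows, the entries of the light rows are i.i.d., with the law of $\xi$ conditioned on $|\xi|\le b$. By \eqref{mom}, this law has mean $O(n^{-1/2-\delta})$ and a bounded $p$-th moment. The second moments of its real and imaginary parts, including the mixed one, are within $O(n^{-\delta})$ of those of $\xi$.

\begin{proposition}\label{prop}
Let $\phi=\phi_n:\mathcal C\to[0,1]$ be smooth, with uniformly bounded first and second derivatives and support in $\{|s|\le\ell\}$, where $\ell=\ell_n\le\infty$. In the real case assume also that $\int(|\Delta\phi|+|\nabla\phi|^2)=o(n)$. Then w.o.p.\ either $A$ is singular, or the nonzero eigenvalues $\lambda_j$ of $A^{-1}BQ$ satisfy
\[
\frac1n\sum_j\phi(\log\lambda_j)\ge\int\phi\,d\rho-C\min\{Hn^{-2},\ell n^{-\delta}\}-o(1).
\]
The term $o(1)$ is deterministic and does not depend on $Q$.
\end{proposition}

We first set up the geometry. List the rows of $[A\ B]$ as $x_n^*,\ldots,x_1^*$, with the heavy rows first, and put $n_0=n-r$. Let
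\[
F(\zeta)=\begin{pmatrix}e^\zeta I\\-Q\end{pmatrix},\qquad K_n(\zeta)=\operatorname{range}F(\zeta),\qquad K_{k-1}(\zeta)=K_k(\zeta)\cap x_k^\perp ,
\]
and let $\Pi_k(\zeta)$ be the orthogonal projection onto $K_k(\zeta)$. Let $f_n$ be the exterior product of the columns of $F$, and let $f_{k-1}$ be the contraction of $f_k$ with $x_k^*$. Each $f_k$ is a vector polynomial in $e^\zeta$ of degree at most $n$. Where it does not vanish, it represents the $k$-dimensional space $K_k$, and
\begin{equation}\label{contract}
\|f_{k-1}\|=\|f_k\|\,\|\Pi_kx_k\| .
\end{equation}
Moreover $|f_0|=|\det(e^\zeta A-BQ)|$. Hence $A$ is singular if some $f_k$ vanishes identically.

If $f_k\not\equiv0$, then $u_k=\log\|f_k\|$ is subharmonic, and $\omega_k=\frac1{2\pi}\Delta u_k$ is a measure of mass at most $n$. We have $\omega_n=n\rho$, while $\omega_0=\sum_j\delta_{\log\lambda_j}$ when $A$ is invertible.

Away from the zeros of $f_k$, write $\Pi=\Pi_k$, $S=S_k=\partial_\zeta\Pi_k$ and $g_k=\|S_k\|_\HS^2$. For a local holomorphic frame $E$ of $K_k$ we have $\Pi=E(E^*E)^{-1}E^*$. Differentiation gives
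\[
S=(I-\Pi)E'(E^*E)^{-1}E^*,\qquad \partial\bar\partial\,\Pi=SS^*-S^*S,\qquad \partial\bar\partial\log\det E^*E=g_k .
\]
In particular $S=S\Pi$, $\tr S=0$, and $\omega_k$ has density $g_k/\pi$ there, in agreement with \eqref{gn}. Applying $\partial\bar\partial\log$ to the square of \eqref{contract}, with $x=x_k$, we obtain
\begin{equation}\label{rec}
g_{k-1}=g_k-\frac{\|Sx\|^2}{\|\Pi x\|^2}+\left(\frac{\|S^*x\|^2}{\|\Pi x\|^2}-\frac{|x^*Sx|^2}{\|\Pi x\|^4}\right).
\end{equation}
The bracket is nonnegative by the Cauchy--Schwarz inequality. We also have
\begin{equation}\label{recP}
\Pi_{k-1}=\Pi-\frac{\Pi xx^*\Pi}{\|\Pi x\|^2}.
\end{equation}

The singular value decomposition of $Q$ splits $\C^{2n}$ into $n$ fixed orthogonal planes. In the $j$-th plane, $K_n(\zeta)$ is the line spanned by $(e^\zeta,-\sigma_j)$, and $S_n^*S_n$ is the projection onto this line times the $j$-th term of $g_n$. Therefore
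\begin{equation}\label{Sn}
\|S_n\|\le\tfrac12,\qquad\int S_n^*S_n\le\pi I .
\end{equation}
The same decomposition gives
\[
D(\zeta,\zeta'):=n-\tr\Pi_n(\zeta)\Pi_n(\zeta')=\sum_j\frac{\sigma_j^2|e^\zeta-e^{\zeta'}|^2}{(e^{2s}+\sigma_j^2)(e^{2s'}+\sigma_j^2)} .
\]
If $|s-s'|\le1$, this is at least $c\,g_n(s)\operatorname{dist}(\zeta,\zeta')^2$. If $|s-s'|\ge1$, it is at least $cn$ times the $\rho$-measure of the band between $s$ and $s'$. The two bounds imply that, for all $\zeta$ and $y>0$,
\begin{equation}\label{sep}
\rho\{\zeta':D(\zeta,\zeta')\le y\}\le Cy/n .
\end{equation}

We shall use the following consequence of Fubini's theorem and Markov's inequality. If a property of $\zeta$ holds w.o.p., uniformly in $\zeta$, then w.o.p.\ it holds outside a set of $\rho$-measure $n^{-2}$. The same is true for pairs of points.

\subsection{All rows but the last few}

\begin{lemma}\label{heavy}
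W.o.p., either $f_{n_0}\equiv0$ or
\[
\int_{|s|\le\ell}(g_n-g_{n_0})_+\le C\min\{H/n,\ \ell n^{1-\delta}\}+1 .
\]
\end{lemma}

\begin{proof}
For a holomorphic section $v$ of $K_k$ we have $S_kv=(I-\Pi_k)v'$. Since $K_{n_0}\subset K_n$, it follows that $g_{n_0}\ge\|S_n\Pi_{n_0}\|_\HS^2$. Hence
\begin{equation}\label{loss}
g_n-g_{n_0}\le\|S_n(\Pi_n-\Pi_{n_0})\|_\HS^2\le r/4 ,
\end{equation}
which gives the second bound in the minimum. The first is trivial if $H>n^2$.

Fix $\zeta$. For a fixed unit vector $y\in\C^n$, the vector $[A\ B]^*y$ has independent centered coordinates with variance one and bounded $p$-th moment. By Lemma~\ref{dist}, $\|\Pi_n[A\ B]^*y\|^2\ge n/2$ with probability $1-Ce^{-cn}$. Take a $1/n$-net of the unit sphere in every coordinate subspace of dimension at most $n^{1-\delta}$. These nets have $e^{o(n)}$ points in total, so the bound holds at all of them w.o.p.

Let $Y$ be the $2n\times r$ matrix with columns $x_n,\ldots,x_{n_0+1}$. If $H\le n^2$, then $\|Y\|\le n$, and the net bound gives $Y^*\Pi_nY\ge\frac n4I$. Consequently
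\[
\Pi_n-\Pi_{n_0}=\Pi_nY(Y^*\Pi_nY)^{-1}Y^*\Pi_n\le\frac4n\,\Pi_nYY^*\Pi_n .
\]
By \eqref{loss}, $g_n-g_{n_0}\le\frac4n\|S_nY\|_\HS^2$. By \eqref{Sn}, the integral of the right side is at most $4\pi H/n$. The exceptional values of $\zeta$ contribute at most $\pi n\cdot n^{-2}$.
\end{proof}

From now on we condition on the heavy rows, and assume $r\le n^{1-\delta}$ and $f_{n_0}\not\equiv0$. A projection of rank $k$ is called \emph{flat} if its diagonal entries are at most $4k/n$. A bar denotes entrywise conjugation.

\begin{lemma}\label{track}
For each $\kappa\in(0,\delta]$ there is $c_\kappa\in(0,\kappa/2]$ with the following property. Fix $\zeta,\zeta'$ that are not zeros of $f_{n_0}$. Then w.o.p., for all $n^\kappa\le k\le n_0$,

\noindent{\rm(a)} $f_k(\zeta)\ne0$ and $\Pi_k(\zeta)$ is flat;

\noindent{\rm(b)} $g_k(\zeta)\ge(1-n^{-c_\kappa})g_{n_0}(\zeta)$;

\noindent{\rm(c)} $\tr\Pi_k(\zeta)\overline{\Pi_k(\zeta)}\le Cn(k/n)^{2-|\tau|^2}$;

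\noindent{\rm(d)} if $D(\zeta,\zeta')\ge n^{1-c_\kappa}$, then $\tr\Pi_k(\zeta)\Pi_k(\zeta')\le Ck^2n^{c_\kappa-1}$.
\end{lemma}

\begin{proof}
We begin with estimates for one step. Let $\Pi$ be flat of rank $k\ge n^\kappa$, and let $x^*$ be an independent light row. If $M=M\Pi$, then
\[
\sum_j|M_{jj}|^2\le\frac{4k}n\|M\|_\HS^2,\qquad|\tr M|^2\le k\|M\|_\HS^2 .
\]
The coordinates of $x$ have fourth moment at most $Cb^2$, and $\|\E x\|\le Cn^{-\delta}$. Expanding the squares therefore gives
\begin{equation}\label{var}
\E|x^*Mx-\tr M|^2+\E|x^TMx-\bar\tau\tr M|^2\le Ckn^{-\kappa}\|M\|_\HS^2 .
\end{equation}

Call $x^*Mx$ a \emph{unit form} if $M\ge0$ and $\tr M=1$. It is a convex combination of variables $|v^*x|^2$ with $\|v\|=1$. So it has mean $1+O(n^{-\delta})$, and it is bounded in $L^{p/2}$ by Rosenthal's inequality. If moreover $M=M\Pi$, these vectors $v$ have coordinates at most $2\sqrt{k/n}$, and Bernstein's inequality gives
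\begin{equation}\label{bern}
x^*Mx\le Ckn^{-\kappa}\log^4n\quad\mbox{w.o.p.}
\end{equation}

Write $Z\approx Z'$ if $P(|Z-Z'|>n^{-c})\le n^{-c}$ for some $c>0$. By Lemma~\ref{dist} and \eqref{var}, we have $\|\Pi x\|^2\ge k/2$ w.o.p., and $\|\Pi x\|^2/k\approx1$.

Put $\epsilon=n^{-\kappa/2}$. Suppose that $a\ge0$, that $ka$ is w.o.p.\ at most a constant times a sum of two unit forms, and that $ka\approx Z$ with $Z$ bounded in $L^{p/2}$. Since $k\epsilon\ge n^{\kappa/2}$, the variable $k(a\wedge\epsilon)$ also satisfies $k(a\wedge\epsilon)\approx Z$. It is bounded in $L^{p/2}$, so H\"older's inequality gives
\begin{equation}\label{drift}
\E(a\wedge\epsilon)=\frac{\E Z+O(n^{-c})}{k}.
\end{equation}
When such variables $a_k$ occur at successive steps, we apply Result 3 with $v=C\log n$ and $t=\epsilon^{1/3}$. It shows that w.o.p.\ all partial sums of the $a_k\wedge\epsilon$ are within $n^{-c}$ of the sums of their conditional means.

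We stop the recursions below when (a) first fails at $\zeta$ or $\zeta'$. We also stop following a nonnegative quantity once it vanishes, since the claimed upper bounds are then trivial.

(a) The projection $\Pi_{n_0}$ is flat, and \eqref{contract} shows that w.o.p.\ $f_{k-1}(\zeta)\ne0$ at each step before stopping. By \eqref{recP}, $(\Pi_{k-1})_{jj}=(\Pi_k)_{jj}(1-a)$. Here $a=|v^*x|^2/\|\Pi x\|^2$ and $v=\Pi e_j/\|\Pi e_j\|$, so \eqref{drift} holds with $\E Z=1+O(n^{-\delta})$. Thus w.o.p., up to and including the stopping index,
\[
(\Pi_k)_{jj}\le\exp\Big(-\sum_{k<i\le n_0}\frac1i+o(1)\Big)<\frac{4k}n\qquad\mbox{for all }j .
\]
So w.o.p.\ (a) never fails.

(b) We may assume $g_{n_0}>0$. Write \eqref{rec} as $g_{k-1}/g_k=1-a+a'$, where $a,a'\ge0$. By \eqref{var} and $\tr S=0$, we have $|x^*Sx|^2/(kg_k)\approx0$. Hence $ka$ and $ka'$ are $\approx$ the unit forms $x^*S^*Sx/g_k$ and $x^*SS^*x/g_k$, and are w.o.p.\ at most twice these forms. By \eqref{bern}, $a\le\epsilon$ w.o.p. In that case
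\[
\log(1-a+a')\ge-(1+\epsilon)a+(1-\epsilon)(a'\wedge\epsilon).
\]
By \eqref{drift}, the leading terms $1/k$ of the two conditional means cancel. Summation gives $\log(g_k/g_{n_0})\ge-n^{-c}$ w.o.p.

(c) and (d). For (c) put $\Pi_k'=\overline{\Pi_k(\zeta)}$, $x'=\bar x$ and $\vartheta=|\tau|$. For (d) put $\Pi_k'=\Pi_k(\zeta')$, $x'=x$ and $\vartheta=1$. Let $T=T_k=\tr\Pi_k\Pi_k'$ and $t_k=T_k/k\le1$. The projections decrease at each step, and so does $T_k$. By \eqref{recP}, $T_{k-1}=T_k(1-a)$ with
\[
a=\frac{\|\Pi'\Pi x\|^2}{T\|\Pi x\|^2}+\frac{\|\Pi\Pi'x'\|^2}{T\|\Pi'x'\|^2}-\frac{|x'^*\Pi'\Pi x|^2}{T\|\Pi x\|^2\|\Pi'x'\|^2}\ge0 .
\]
The first two numerators, divided by $T$, are unit forms. The matrix $\Pi'\Pi$ has trace $T$ and squared Hilbert--Schmidt norm $T$. So \eqref{var} gives $|x'^*\Pi'\Pi x|^2/(kT)\approx\vartheta^2t_k$. Thus \eqref{drift} holds with $\E Z=2-\vartheta^2t_k+O(n^{-\delta})$, and w.o.p.
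\begin{equation}\label{T}
T_k\le T_{n_0}\exp\Big(-\sum_{k<i\le n_0}\frac{2-\vartheta^2t_i}{i}+n^{-c_1}\Big).
\end{equation}
We choose $c_1\le\kappa$ small enough to serve in (b) also, and put $c_\kappa=c_1/2$. Since $t_i\le1$, \eqref{T} proves (c).

For (d), set $y_k=-\log t_k$. The hypothesis gives $t_{n_0}\le(n-n^{1-c_\kappa})/(n-n^{1-\delta})$. Then \eqref{T} implies
\[
y_k\ge\tfrac12n^{-c_\kappa}+\sum_{k<i\le n_0}\frac{1-e^{-y_i}}i .
\]
Define $w_{n_0}=\frac12n^{-c_\kappa}$ and $w_{k-1}=w_k+(1-e^{-w_k})/k$. Induction gives $y_k\ge w_k$. Also $e^{w_{k-1}}-1\ge(e^{w_k}-1)(1+1/k)$. Hence $e^{y_k}\ge\frac12n^{-c_\kappa}(n_0+1)/(k+1)$, which proves (d).
\end{proof}

Choose $\kappa_0\in(0,\delta]$, so small in the complex case that $(1-\kappa_0)(2-|\tau|^2)>1$. Apply (c) and (d) with $\kappa=\kappa_0$ at $k=\lceil n^{\kappa_0}\rceil$, and recall that the traces can only decrease afterwards. Choose $\beta>0$ smaller than $c_{\kappa_0}$, and in the complex case also smaller than $(1-\kappa_0)(2-|\tau|^2)-1$. Put
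\[
L=\lceil n^{\beta/200}\rceil ,
\]
and apply (a) and (b) with $\kappa=\beta/200$. Together with \eqref{sep} and Lemma~\ref{heavy}, this shows that w.o.p.\ the first $n-L$ rows have the following three properties. First, $f_L\not\equiv0$ and
\begin{equation}\label{P1}
\int_{|s|\le\ell}(g_n-g_L)_+\le C\min\{H/n,\ \ell n^{1-\delta}\}+o(n).
\end{equation}
Second,
\begin{equation}\label{P2}
\iint\tr\Pi_L(\zeta)\Pi_L(\zeta')\,d\rho(\zeta)\,d\rho(\zeta')\le Ln^{-\beta}.
\end{equation}
Third, there is a set $\mathcal G$ with $\rho(\mathcal G^c)\le Cn^{-2}$ on which $\Pi_L$ is flat of rank $L$ and, in the complex case,
\begin{equation}\label{P3}
\tr\Pi_L\overline{\Pi_L}\le n^{-\beta}.
\end{equation}

\subsection{The last rows}

Condition on the first $n-L$ rows, with these three properties. Let $Z$ be the $L\times2n$ matrix of the remaining rows. Let $W=W(\zeta)$ be a measurable $2n\times L$ isometry with range $K_L(\zeta)$. By \eqref{contract},
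\[
U:=u_0-u_L=\log|\det ZW|\quad\mbox{almost everywhere.}
\]
Let $G$ be an $L\times2n$ matrix of i.i.d.\ centered Gaussian entries whose real and imaginary parts have the same covariance as those of $\xi$.

For $L\times L$ matrices $M$, and with $\eta=L^{-13}$, define
\[
\psi_1(M)=\tfrac12\log\det(M^*M+\eta^2),\qquad\psi_2(M)=\eta^2\tr(M^*M+\eta^2)^{-1}.
\]
If $\mathcal H$ is the Hermitian matrix with off-diagonal blocks $M$ and $M^*$, then $\psi_1=\frac12\log|\det(\mathcal H-i\eta)|$ and $\psi_2=\frac\eta2\operatorname{Im}\tr(\mathcal H-i\eta)^{-1}$. So for $j=1,2,3$, the $j$-th derivatives of both functions in the Hilbert--Schmidt norm are bounded by $CL\eta^{-j}\le CL^{14j}$. Also $|\psi_i(ZW)|$ and $|\E\psi_i(GW)|$ are at most $CL\log n$. Using $-\log(1-y)\le2y$ on $[0,1/2]$ for each singular value, we get
\begin{equation}\label{reg}
0\le\psi_1(M)-\log|\det M|\le\psi_2(M)\qquad\mbox{if }\psi_2(M)\le1/2 .
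\end{equation}

The distance from a row of $GW$ to the span of the other rows is at least the modulus of a variable that is conditionally Gaussian with second moment one. Thus the least singular value of $GW$ is below $t$ with probability at most $CL^{3/2}t$. Integration gives
\begin{equation}\label{gauss}
\E\psi_2(GW)+\E\big|\psi_1(GW)-\log|\det GW|\big|\le CL^{5/2}\eta\le L^{-10}.
\end{equation}

\begin{lemma}\label{avg}
Let $\psi$ be $\psi_1$ or $\psi_2$, and let $h:\mathcal C\to[-1,1]$ be measurable. Then w.o.p.
\[
\Big|\int h\,\big(\psi(ZW)-\E\psi(GW)\big)\,d\rho\Big|\le2L^{-10}.
\]
\end{lemma}

\begin{proof}
The set $\mathcal G^c$ contributes less than $L^{-10}$. Let $\Phi(Z)=\int_{\mathcal G}h\,\psi(ZW)\,d\rho$ and $\lambda=\pm L^{11}$. By flatness, each row of $W$ has norm at most $2\sqrt{L/n}$. So for $j=1,2,3$, the $j$-th derivatives of $\lambda\Phi$ in a single entry are at most $C\varrho^j$, where $\varrho=L^{25}\sqrt{L/n}$. Note that $\varrho b\le1$.

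Replace the entries of $Z$ by those of $G$ one at a time, as in Lindeberg's method. At each replacement expand $e^{\lambda\Phi}$ to second order about the value $0$ of that entry. At the value $z$, the remainder is at most $C\varrho^3|z|^3e^{C\varrho|z|}$ times the value of $e^{\lambda\Phi}$ at $0$. One replacement therefore changes $\E e^{\lambda\Phi}$ by a factor
\[
1+O\big(\varrho n^{-1/2-\delta}+\varrho^2n^{-\delta}+\varrho^3b\big)=1+O(L^{77}n^{-1-\delta}).
\]
There are $2nL$ entries, so $\E e^{\lambda\Phi(Z)}\le2\E e^{\lambda\Phi(G)}$.

Let $\Sigma=\int\Pi_L\,d\rho$. By \eqref{P2}, $\|\Sigma\|^2\le\tr\Sigma^2\le Ln^{-\beta}$. For any $L\times2n$ matrix $M$,
\[
|\Phi(G+M)-\Phi(G)|\le CL^{14}\int\|MW\|_\HS\,d\rho\le CL^{14}\|\Sigma\|^{1/2}\|M\|_\HS .
\]
Thus $\lambda\Phi$ has Lipschitz constant $o(1)$, and Result 2 gives $\E e^{\lambda(\Phi(Z)-\E\Phi(G))}\le C$. Hence $P(|\Phi(Z)-\E\Phi(G)|>L^{-10})\le Ce^{-L}$.
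\end{proof}

Next we remove the part of the cylinder where $g_n$ is small. Mollify the indicator of the $\frac14\log L$-neighborhood of $\{\log\sigma_j\}$ at scale $\frac18\log L$. This gives a function $\chi(s)\in[0,1]$, supported on a set of length at most $n\log L$, with
\[
|\chi'|^2+|\chi''|\le\frac C{\log^2L},\qquad\int(1-\chi)\,d\rho\le CL^{-1/4}.
\]
Put $\phi^*=\phi\chi$ and $I_j=\{|s-j|\le1\}$ for $j\in\mathbb Z$. Let $\mathcal R$ be the set of $j$ for which $I_j$ meets the support of $\chi$. Then $\#\mathcal R\le Cn\log n$. On $\Omega=\bigcup_{j\in\mathcal R}I_j$ we have $g_n\ge cL^{-3/4}$, so
\begin{equation}\label{area}
\mbox{area measure on }\Omega\mbox{ is at most }CnL\,\rho .
\end{equation}

\begin{lemma}\label{mean}
Under the hypotheses of Proposition~\ref{prop}, $\int\E\psi_1(GW)\,\Delta\phi^*=o(n)$.
\end{lemma}

\begin{proof}
Consider first the complex case. The rows of $GW$ are independent Gaussian vectors with covariance $I$ and pseudo-covariance $\tau W^TW$. By \eqref{P3}, $\|W^TW\|_\HS^2=\tr\Pi_L\overline{\Pi_L}\le n^{-\beta}$ on $\mathcal G$. Taking square roots of the real covariance matrices, we can couple $GW$ with a standard complex Gaussian matrix at mean Hilbert--Schmidt distance $C\sqrt L\,n^{-\beta/2}$. So on $\mathcal G$, the function $\E\psi_1(GW)$ is within $CL^{15}n^{-\beta/2}$ of a constant of size $O(L\log n)$. Now use $\int\Delta\phi^*=0$, the bound $\int|\Delta\phi^*|\le Cn\log n$, and \eqref{area} on $\mathcal G^c$.

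In the real case, the hypothesis on $\phi$ and the bounds on $\chi$ give
\begin{equation}\label{energy}
\int\big(|\Delta\phi^*|+|\nabla\phi^*|^2\big)=o(n).
\end{equation}
By \eqref{gauss} we may replace $\psi_1(GW)$ by $\log|\det GW|$. Continue the construction of $f_k$ and $\Pi_k$ for $k<L$ with the rows of $G$. Almost surely no $f_k$ vanishes identically. Dividing $f_k$ by the common factor of its components extends $\Pi_k$ smoothly to $\mathcal C$, and $\int g_k\le\pi n$. By \eqref{contract},
\[
\E\log|\det GW|=\frac12\sum_{k=1}^L\E\,\Gamma_k,\qquad\Gamma_k(\zeta)=\E_y\log\big(y^T\Pi_k(\zeta)y\big),
\]
where $y$ is a real standard Gaussian vector.

The variable $q=y^T\Pi_ky$ has the law of $\sum\alpha_iy_i^2$, with $0\le\alpha_i\le1$ and $\sum\alpha_i=k$. Concavity of the logarithm gives $|\Gamma_k-\log k|\le C$. Also $\E(q-k)^4\le Ck^2$ and $\E e^{-tq}\le(1+2t)^{-k/2}$, so $\E q^{-4}\le Ck^{-4}$ for $k\ge9$. For such $k$ we deduce that $\E(1/q-1/k)^2\le Ck^{-3}$. Since $\tr S_k=0$,
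\[
|\partial_\zeta\Gamma_k|=\big|\E_y\,(y^TS_ky)(1/q-1/k)\big|\le Ck^{-3/2}\sqrt{g_k}.
\]
Use the bound on $\Gamma_k$ for $k\le8$, and integrate by parts once for $k\ge9$. This gives
\[
\sum_{k=1}^L\Big|\int\Gamma_k\Delta\phi^*\Big|\le C\int|\Delta\phi^*|+C\sum_{k\ge9}k^{-3/2}\Big(n\int|\nabla\phi^*|^2\Big)^{1/2},
\]
which is $o(n)$ by \eqref{energy}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By Lemmas~\ref{avg} and~\ref{mean}, together with \eqref{gauss} and \eqref{area}, we have w.o.p.
\begin{equation}\label{two}
\int\psi_2(ZW)\,d\rho\le3L^{-10},\qquad\int\psi_1(ZW)\,\Delta\phi^*=o(n).
\end{equation}
Assume \eqref{two} and that $A$ is invertible. The rest of the proof is deterministic.

Let $\mathcal B=\{\zeta:\psi_2(ZW)>1/2\}$, so that $\rho(\mathcal B)\le6L^{-10}$. Call $j\in\mathcal R$ \emph{bad} if $\mathcal B\cap I_j$ has area greater than $L^{-7}$, and \emph{good} otherwise. The function $g_n$ varies by a bounded factor on each $I_j$. From this and \eqref{area},
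\begin{equation}\label{bad}
\sum_{j\ \mathrm{bad}}\rho(I_j)\le CL^{-3},\qquad\#\{j\mbox{ bad}\}\le CnL^{-2}.
\end{equation}

Let $j$ be good. Put $\tilde I_j=\{|s-j|<2\}$, $M_j=\omega_L(\tilde I_j)$ and $N_j=L\log n+M_j$. The potential
\[
V(\zeta)=\int_{\tilde I_j}\log|e^{\zeta-j}-e^{\zeta'-j}|\,d\omega_L(\zeta')
\]
satisfies $V\le CM_j$ on $\tilde I_j$ and $\|V\|_{L^2(\tilde I_j)}\le CM_j$. The function $U+V$ agrees almost everywhere with a subharmonic function on $\tilde I_j$. It is at most $CN_j$, since $U\le\psi_1(ZW)$. On $I_j\setminus\mathcal B$, which has area at least one, \eqref{reg} gives $U\ge-CL\log n$. So $\sup_{I_j}(U+V)\ge-CN_j$. Result 4, applied on a fixed annulus, now yields $\|U\|_{L^2(I_j)}\le CN_j$.

Use \eqref{reg} outside $\mathcal B$ and the Cauchy--Schwarz inequality on $\mathcal B$. Since $\sum M_j\le Cn$, we obtain
\begin{equation}\label{close}
\sum_{j\ \mathrm{good}}\int_{I_j}|U-\psi_1(ZW)|\le C\int_\Omega\psi_2(ZW)+CL^{-7/2}\sum_{j\in\mathcal R}N_j=o(n).
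\end{equation}

By a smooth partition of unity in $s$, write $\phi^*=\sum_{j\in\mathcal R}\phi_j$, where $\phi_j\ge0$ is supported in $I_j$ and $|\Delta\phi_j|\le C$. Then
\[
\int\phi\,d\omega_0\ge\sum_{j\ \mathrm{good}}\int\phi_j\,d\omega_0
=\sum_{j\ \mathrm{good}}\int\phi_j\,d\omega_L+\frac1{2\pi}\sum_{j\ \mathrm{good}}\int U\Delta\phi_j .
\]
By \eqref{P1}, \eqref{bad} and the choice of $\chi$, the first sum on the right is at least
\[
n\int\phi\,d\rho-C\min\{H/n,\ \ell n^{1-\delta}\}-o(n).
\]
In the second sum, \eqref{close} lets us replace $U$ by $\psi_1(ZW)$. Restoring the bad indices then costs at most $CnL^{-2}\cdot L\log n=o(n)$. What results is the second integral in \eqref{two}, which is $o(n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Write $m=m_n$. Let $\varphi(\theta,r)\in[0,1]$ be smooth, periodic in $\theta$ and compactly supported in $r\in(0,\infty)$. For (i), take $\varphi$ independent of $\theta$. Put $\phi(s+i\theta)=\varphi(\theta,e^{s/m})$. Its first two derivatives are uniformly bounded, and we may take $\ell=Cm$. The integral $\int(|\Delta\phi|+|\nabla\phi|^2)$ is $O(m)$ in general, and $O(1/m)$ if $\varphi$ does not depend on $\theta$. So the hypotheses of Proposition~\ref{prop} hold in each of (i), (ii) and (iii).

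Let $m_0=\lceil2/\delta\rceil$. For $i\le\min(m,m_0)$, the matrix $X^{(m)}$ has the same eigenvalues as $X_iQ_i$, where $Q_i=X_{i+1}\cdots X_mX_1\cdots X_{i-1}$ is independent of $(A_i,B_i)$. Let $H_i$ be the variable $H$ for this pair. By Proposition~\ref{prop} and Result 1, w.o.p.\ for all these $i$,
\begin{equation}\label{final}
\int\varphi\,d\mu_n\ge\int\phi\,d\rho_{Q_i}-C\min\{H_in^{-2},mn^{-\delta}\}-o(1).
\end{equation}
If $m<m_0$, the minimum is $o(1)$. If $m\ge m_0$, the variables $H_1,\ldots,H_{m_0}$ are independent, and $P(H_i>n^{2-\delta})\le n^{-\delta}$ by \eqref{H}. So with probability at least $1-n^{-2}$ the minimum is at most $n^{-\delta}$ for some $i\le m_0$.

Each $\rho_{Q_i}$ is invariant under rotations in $\theta$, and $Q_i$ has the law of $X_2\cdots X_m$. By \eqref{gn} and Lemma~\ref{radial}, used at finitely many values of $t$, any fixed deviation of $\int\phi\,d\rho_{Q_i}$ from $\int\varphi\,d\mu$ has summable probability. The Borel--Cantelli lemma and \eqref{final} give
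\[
\liminf_{n\to\infty}\int\varphi\,d\mu_n\ge\int\varphi\,d\mu\quad\mbox{with probability one.}
\]
Apply this to a countable dense family of functions $\varphi$. In cases (ii) and (iii) we get $\liminf\mu_n(O)\ge\mu(O)$ for every open set $O$, which is weak convergence. Whether $\theta$ ranges over the circle or over $[0,2\pi)$ is immaterial, since $\mu\{\theta=0\}=0$. In case (i) the same argument applies to $\nu_n$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

We count invariant planes, in the manner of the Schur reductions of Edelman (1997) and Forrester and Ipsen (2016). Put $N=n-2$. Almost surely the eigenvalues are distinct. Each conjugate pair of non-real eigenvalues then corresponds to exactly one family of real planes $V_i,U_i\subset\R^n$ with
\[
A_iV_i=U_i=B_iV_{i+1},\qquad V_{m+1}=V_1,
\]
such that $X^{(m)}$ has non-real eigenvalues on $V_1$. These families are zeros of a Gaussian section of a vector bundle of rank $4mN$ over $\mathrm{Gr}(2,n)^{2m}$. The section consists of the components of $A_i|_{V_i}$ and $B_i|_{V_{i+1}}$ orthogonal to $U_i$.

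We use the Kac--Rice formula (Aza\"{\i}s and Wschebor, 2009, Chapter 6). It expresses the expected number of these zeros as the integral of the density of the section at $0$, times the conditional mean of the absolute Jacobian on the event being counted. By orthogonal invariance it suffices to evaluate the integrand where all the planes are $\R^2\times\{0\}$. Since $\mathrm{Gr}(2,n)$ has volume $(2\pi)^N/N!$, the volume and density factors together equal $N!^{-2m}$.

At such a zero, $A_i$ and $B_i$ are block upper triangular. Their diagonal blocks $a_i,b_i$ of size $2$ and $A_i',B_i'$ of size $N$ are independent Gaussian matrices. The differential of the section is
\[
(v_i,u_i)_i\longmapsto(A_i'v_i-u_ia_i,\ B_i'v_{i+1}-u_ib_i)_i,\qquad u_i,v_i\in\R^{N\times2}.
\]
Put $y=a_1^{-1}b_1\cdots a_m^{-1}b_m$ and $X'=A_1'^{-1}B_1'\cdots A_m'^{-1}B_m'$. If $y$ has non-real eigenvalues $\lambda,\bar\lambda$, block elimination gives the absolute Jacobian
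\[
\prod_i|\det a_i|^N\cdot\Big|\det(X'-\lambda)\prod_i\det A_i'\Big|^2 .
\]
Expand the last factor by Cauchy--Binet and Jacobi's identity. The terms are products of minors, one from each $A_i'$ and each $B_i'$, and they are orthogonal in $L^2$. The coefficient of $\lambda^k$ has $\binom Nk^{2m}$ terms, each with second moment $(k!(N-k)!)^m$. The mean of the last factor is therefore $\sum_k|\lambda|^{2k}(N!\binom Nk)^m$.

Now $|\lambda|^2=\prod|\det b_i/\det a_i|$ and $\E|\det a_1|^j=j!$. Hence the expected number of non-real pairs is
\begin{equation}\label{pairs}
\sum_{k=0}^NP_k(y\mbox{ has non-real eigenvalues}).
\end{equation}
Here $P_k$ is obtained by weighting each $a_i$ by $|\det a_i|^{N-k}/(N-k)!$ and each $b_i$ by $|\det b_i|^k/k!$.

Under $P_k$ the blocks are independent and invariant under left and right multiplication by orthogonal matrices. Let $e^{2t}\ge1$ be the ratio of the singular values of $y$. Given $t$, a multiple of $y$ is conjugate to $O\,\mathrm{diag}(e^t,e^{-t})$, with $O$ uniform on the orthogonal group. The eigenvalues are non-real exactly when $O$ is a rotation by an angle $\vartheta$ with $|\cos\vartheta|\cosh t<1$. So the $k$-th term of \eqref{pairs} is $\pi^{-1}\E_k\arcsin(1/\cosh t)$.

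Let $\gamma(y)=|\det y|^{1/2}/\|ye_1\|$, so that $\gamma(y)\ge e^{-t}$. By invariance, $\E_k\gamma(y)$ is the product of the corresponding means for the $2m$ factors. In the QR decomposition of $b_i$, the diagonal entries are independent chi variables with $k+2$ and $k+1$ degrees of freedom. Since $(\log\Gamma)''(x)\ge1/x$,
\[
\E_k\gamma(b_i)=\frac{\Gamma(k/2+3/4)^2}{\Gamma(k/2+1/2)\,\Gamma(k/2+1)}\le e^{-c/n}.
\]
The same bound holds for $a_i^{-1}$, because $\gamma$ is scale invariant and the adjugate of $a_i$ has the law of $a_i$. Thus $\E_ke^{-t}\le e^{-cm/n}$.

If $m\ge\alpha n$, it follows that $P_k(t\ge c')\ge c'$ for some $c'>0$ depending only on $\alpha$. Every term of \eqref{pairs} is then at most $\frac12-c$, and the expected number of real eigenvalues is at least $2cn$.

Finally, $\mu$ gives no mass to $\{\theta=0\}\cup\{\theta=\pi\}$. So $\mu_n$ cannot converge to $\mu$ in probability if $\limsup m_n/n>0$. The converse is Theorem~\ref{thm1}(iii). \hfill$\blacksquare$

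\section*{References}

{\small
\newcommand{\rf}{\par\noindent\hangindent 25pt}
\rf Akemann, G. and Byun, S.-S. (2022). The product of $m$ real $N\times N$ Ginibre matrices: real eigenvalues in the critical regime $m=O(N)$. arXiv:2201.07668.
\rf Akemann, G. and Ipsen, J. R. (2015). Recent exact and asymptotic results for products of independent random matrices. arXiv:1502.01667.
\rf Aza\"{\i}s, J.-M. and Wschebor, M. (2009). {\it Level Sets and Extrema of Random Processes and Fields}. Wiley.
\rf Bordenave, C. (2011). On the spectrum of sum and product of non-Hermitian random matrices. {\it Electron. Commun. Probab.} 16, 104--113.
\rf Chafa\"{\i}, D., Garc\'{\i}a-Zelada, D. and Xu, Y. (2026). Singular central limit theorems for the spherical ensemble and beyond. arXiv:2606.00330.
\rf Chang, S., Jiang, T. and Qi, Y. (2025). Eigenvalues of product of Ginibre ensembles and their inverses and that of truncated Haar unitary matrices and their inverses. {\it J. Math. Phys.}
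\rf Chang, S. and Qi, Y. (2017). Empirical distribution of scaled eigenvalues for product of matrices from the spherical ensemble. {\it Statist. Probab. Lett.} 128, 8--13.
\rf Edelman, A. (1997). The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. {\it J. Multivariate Anal.} 60, 203--232.
\rf Forrester, P. J. and Ipsen, J. R. (2016). Real eigenvalue statistics for products of asymmetric real Gaussian matrices. arXiv:1608.04097.
\rf Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann. Probab.} 3, 100--118.
\rf G\"otze, F., K\"osters, H. and Tikhomirov, A. (2015). Asymptotic spectra of matrix-valued functions of independent random matrices and free probability. {\it Random Matrices Theory Appl.} 4, 1550005.
\rf Han, Y. (2026). The circular law for non-Hermitian random band matrices: optimal bandwidth, periodic profile and discrete law. arXiv:2609.01295.
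\rf Hanin, B. and Jiang, T. (2025). Global universality of singular values in products of many large random matrices. arXiv:2503.07872.
\rf H\"ormander, L. (1994). {\it Notions of Convexity}. Birkh\"auser.
\rf Jiang, T. and Qi, Y. (2019). Empirical distributions of eigenvalues of product ensembles. {\it J. Theoret. Probab.} 32, 353--394.
\rf Krishnapur, M. (2009). From random matrices to random analytic functions. {\it Ann. Probab.} 37, 314--346.
\rf Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. {\it Comm. Math. Phys.} 103, 121--126.
\rf Qi, Y. and Zhao, H. (2021). Limiting empirical spectral distribution for products of rectangular matrices. arXiv:2104.03244.
\rf Shiffman, B. and Zelditch, S. (1999). Distribution of zeros of random and quantum chaotic sections of positive line bundles. {\it Comm. Math. Phys.} 200, 661--683.
\rf Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\it Publ. Math. IH\'ES} 81, 73--205.
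\rf Tao, T. and Vu, V. (2008). Random matrices: the circular law. {\it Commun. Contemp. Math.} 10, 261--307.
\rf Tao, T. and Vu, V. (2010a). Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. {\it Ann. Probab.} 38, 2023--2065.
\rf Tao, T. and Vu, V. (2010b). Random matrices: the distribution of the smallest singular values. {\it Geom. Funct. Anal.} 20, 260--297.
\rf Vianna, G. (2026). Hard-edge determinant fields and second-moment universality for random matrix ratios. arXiv:2608.27641.
\rf Zeng, X. (2016). Eigenvalues distribution for products of independent spherical ensembles. {\it J. Phys. A} 49, 235201.
\par}

\end{document}
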